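# Parallel asynchronous Richardson method for elliptic obstacle problems without the M-matrix assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spitéri and Chau proved that the asynchronous projected Richardson method converges when the blocks of the operator are controlled by an M-matrix. We remove this assumption for obstacle problems governed by a uniformly elliptic operator with $C^2$ coefficients. The problem is discretized by centred differences on a sufficiently fine uniform grid, decomposed into slices, and scaled so that the diffusion coefficient across the slices is 1. If the principal eigenvalue of the operator is positive, the method converges for all obstacles and unbounded delays, with steps of the optimal order $h^2$ and an asymptotically optimal rate. If it is negative, even the synchronous method can diverge.

**Keywords:** asynchronous iterations, projected Richardson method, obstacle problem, non-monotone schemes

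## 1. Introduction

Obstacle problems describe membranes in contact with a support and the prices of American options. Given an elliptic operator $L$ on a bounded domain $\Omega\subset\mathbb R^d$, one looks for $u$ such that

$$Lu\ge f,\qquad u\ge\phi,\qquad (Lu-f)(u-\phi)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

Spitéri and Chau [16] solve the discrete problem by a projected Richardson method in which the slices of the grid are updated asynchronously. They prove convergence for small steps when the blocks of the operator satisfy an M-matrix condition, recalled in (5) below, and they verify it for the Laplacian.

The related criteria also rest on comparison matrices. They require an H-matrix [1], [6], a nonnegative iteration matrix [7], or a form of block diagonal dominance [4], [14], [17]. For positive definite systems, the analysis in [5] uses bounded delays and random updates. Asynchronous optimized Schwarz methods on strips are treated in [9], [12], for linear equations without obstacle.

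Anisotropic media and correlated assets produce mixed derivatives. A mixed derivative across the slices, however small, destroys both the condition of [16] and the H-matrix property on fine grids (Proposition 3).

We prove that the method converges nevertheless (Proposition 2). The M-matrix condition can be replaced by the maximum principle for the *differential* operator, that is, by $\lambda_1>0$, where $\lambda_1$ is the principal eigenvalue. With a step $\delta$, we obtain the factor $1-\mu\delta$ per macro-iteration for every $\mu\in\,]0,\lambda_1[$. No $\mu>\lambda_1$ is possible, even for synchronous iterations. The result assumes $C^2$ coefficients, pointwise constraints, centred differences on a fine uniform grid, and a scaling of the equation which does not change its solution. The case $\lambda_1=0$ is not decided. To our knowledge, convergence under unbounded delays was not known for these non-monotone schemes.

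Section 2 contains the convergence analysis. Section 3 compares it with the earlier criteria and treats constant coefficients on every grid, with arbitrary convex constraints on each slice.

## 2. Convergence analysis

### 2.1. Preliminaries and background

Let $V=\prod_{i=1}^\alpha V_i$ be a product of real Hilbert spaces, with scalar products $\langle\cdot,\cdot\rangle_i$ and norms $|\cdot|_i$. The asynchronous iterations [2], [6], [13] associated with $F:V\to V$ and $u^0\in V$ are

$$u_i^{p+1}=\begin{cases}F_i\big(u_1^{\rho_1(p)},\dots,u_\alpha^{\rho_\alpha(p)}\big)&\text{if } i\in S(p),\\ u_i^p&\text{otherwise,}\end{cases}\tag{1}$$

where

$$\text{each } i \text{ lies in infinitely many } S(p),\qquad 0\le\rho_j(p)\le p,\qquad \lim_{p\to\infty}\rho_j(p)=\infty.\tag{2}$$

Progress is counted in macro-iterations. Put $p_0=0$. Given $p_\nu$, let $p'$ be the least integer such that $\rho_j(p)\ge p_\nu$ for all $j$ and all $p\ge p'$. Then $p_{\nu+1}$ is the least integer such that $S(p'),\dots,S(p_{\nu+1}-1)$ cover all the indices. For synchronous iterations which update every block at each step, $p_\nu=\nu$.

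### 2.2. Asynchronous projected Richardson method

Let $A$ be a bounded linear operator on $V$, let $f\in V$, and let $K=\prod K_i$ with $K_i\subset V_i$ nonempty, closed and convex. The solutions of

$$u^*\in K,\qquad \langle Au^*-f,\,v-u^*\rangle\ge0\quad\forall v\in K\tag{3}$$

are, for any $\delta>0$, the fixed points of

$$F_\delta(v)=P_K\big(v-\delta(Av-f)\big).\tag{4}$$

We use the contraction principle of El Tarazi [10] in the following form.

**Proposition 1.** *Suppose that each $V_i$ has an equivalent norm $[\cdot]_i$ in which $P_{K_i}$ is nonexpansive. Put $[v]=\max_i[v_i]_i$, and suppose that $[v-\delta Av]\le q[v]$ for all $v$, with $q<1$. Then (3) has a unique solution, and the iterations (1), (2), (4) satisfy $[u^p-u^*]\le q^\nu[u^0-u^*]$ for $p\ge p_\nu$.*

**Proof:** $F_\delta$ is a contraction, so it has a unique fixed point. Induction on $p$ gives the estimate for $\nu=0$. If it holds for $\nu$, every update made from time $p'$ on has error at most $q^{\nu+1}[u^0-u^*]$. By time $p_{\nu+1}$ every block has received such an update. ∎

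**Remark:** The assumption of [16] is

$$\langle A_iv,v_i\rangle_i\ge\sum_j n_{ij}|v_i|_i|v_j|_j\quad\forall i,\ \forall v,\qquad N=(n_{ij})\text{ a nonsingular M-matrix}.\tag{5}$$

Testing with vectors supported on one or two blocks gives

$$\langle A_{ii}v_i,v_i\rangle_i\ge n_{ii}|v_i|_i^2,\qquad \|A_{ij}\|\le-n_{ij}\quad(j\ne i).\tag{6}$$

Hence $\|I-\delta A_{ii}\|\le1-\delta n_{ii}+\delta^2\|A_{ii}\|^2/2$. If $\gamma>0$ and $N\gamma>0$, Proposition 1 applies with $[v_i]_i=|v_i|_i/\gamma_i$ whenever $\delta<\min_i 2(N\gamma)_i/(\gamma_i\|A_{ii}\|^2)$. The result of [16] is thus recovered with multiples of the Hilbert norms. To dispense with (5), we shall construct norms of another kind.

### 2.3. Convergence without the M-matrix assumption

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and let

$$Lu=-\sum_{k,l}a_{kl}\,\partial_k\partial_lu+\sum_k b_k\,\partial_ku+cu .$$

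The coefficients are real and $C^2$ on $\mathbb R^d$, and bounded together with their derivatives up to order two. The matrix $a$ is symmetric and, for some $\underline a,\overline a>0$,

$$\underline a|\xi|^2\le a(x)\xi\cdot\xi\le\overline a|\xi|^2,\qquad a_{11}\equiv1.\tag{7}$$

The last condition is obtained by dividing $L$ and $f$ by $a_{11}$. This leaves the obstacle problem unchanged and amounts to using the local step $\delta/a_{11}(x)$.

We use the following classical facts (see [3]). On a bounded Lipschitz domain, $L$ has a real Dirichlet eigenvalue with a positive eigenfunction, and no other eigenvalue has a nonnegative eigenfunction. This principal eigenvalue decreases when the domain grows. It is positive exactly when the maximum principle holds, for instance if $c\ge0$ or if $L$ is coercive. We denote it by $\lambda_1$ for the domain $\Omega$.

On $h\mathbb Z^d$ put $D_k^\pm u(x)=\pm(u(x\pm he_k)-u(x))/h$ and $D_k^0=(D_k^++D_k^-)/2$. The centred scheme is

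$$L_h=-\sum_k a_{kk}D_k^+D_k^--\sum_{k\ne l}a_{kl}D_k^0D_l^0+\sum_kb_kD_k^0+c.\tag{8}$$

Let $V$ be the space of functions on $\Omega_h=\Omega\cap h\mathbb Z^d$, extended by zero, and let $Av=(L_hv)|_{\Omega_h}$. The block $V_i$ consists of the functions on the slice $\Omega_h\cap\{x_1=ih\}$, with $|v_i|_i^2=h^{d-1}\sum v_i(x)^2$. The constraints are

$$K=\{v: v(x)\in K_x\ \ \forall x\in\Omega_h\},\tag{9}$$

where the $K_x$ are arbitrary nonempty closed intervals. This allows one obstacle, two obstacles or none.

**Proposition 2 (main result).** *There is $\tau_0>0$, depending only on $d,\underline a,\overline a$, such that the following holds under the above assumptions.*

*(i) Let $0<\mu<\lambda_1$. There are $h_0,C>0$, depending only on $L,\Omega,\mu$, with this property. For $h\le h_0$, $0<\delta\le\tau_0h^2$, every $f$ and every $K$ of the form (9), problem (3) has a unique solution $u^*$. All the iterations (1), (2), (4) converge to it, and*

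$$\max_i|u_i^p-u_i^*|_i\le C(1-\mu\delta)^\nu\,\|u^0-u^*\|_\infty\qquad(p\ge p_\nu).\tag{10}$$

*(ii) Let $\mu>\lambda_1$. For $h$ small enough and every $\delta>0$, the spectral radius of $I-\delta A$ exceeds $1-\mu\delta$. Thus, for $K=V$, estimate (10) fails for the synchronous iteration. If $\lambda_1<0$, that iteration diverges from some initial vector.*

**Proof:** The idea is to apply a maximum principle to local averages of the squared error. These vary slowly from node to node, and on slowly varying functions the wrong signs in (8) are harmless.

Several ingredients are classical. Exponentially weighted $L^2$ and $L^p$ estimates are used as in Davies [8], and Step 4 is a discrete Friedrichs commutator estimate [11]. Inequality (21) is the parabolicity condition of filtering theory [15].

Constants $C_0$ depend only on $d,\underline a,\overline a$. Constants $C$ and $O(\cdot)$ may also depend on $L$, $\Omega$ and the function $\gamma$ below. We write $\tau=\delta/h^2$, take $\tau_0\le1/8$, and assume $h$ small throughout.

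**Step 1. The norm.** Let $\gamma\in C^3(\mathbb R^d)$ be positive and constant outside a compact set. Put

$$\ell=h^{1/3},\qquad s=h^{1/2},\qquad \eta=\frac h{\ell s}=h^{1/6},\qquad r=1+s,\qquad r'=1+\frac1s .$$

Identify each grid plane $\{x_1=ih\}$ with $G=h\mathbb Z^{d-1}$. Sums, convolutions and the norms $\|\cdot\|_r$, $\|\cdot\|_{r'}$ refer to the counting measure on $G$. Let $\kappa(x)$ be proportional to $e^{-|x|/\ell}$, with $\sum\kappa=1$, and define

$$[v_i]_i=\big\|\kappa*(v_i/\gamma)^2\big\|_{r'}^{1/2}.\tag{11}$$

This is an $\ell^{2r'}$ norm of weighted Euclidean norms, hence a norm. It is nondecreasing in each $|v_i(x)|$. The projection on (9) is 1-Lipschitz at each node, so it is nonexpansive for (11). Moreover,

$$C^{-1}|v_i|_i\le[v_i]_i\le C\|v_i\|_\infty.\tag{12}$$

The upper bound follows from $\sum\kappa=1$ and $(Ch^{1-d})^{1/r'}\le C$. For the lower bound, sum $\kappa*(v_i/\gamma)^2$ over the $O(h^{1-d})$ nodes within distance 1 of the slice. The sum is at least $C^{-1}\sum v_i^2$, and each term is at most $[v_i]_i^2$.

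Steps 2 to 6 prove that, **if $L\gamma\ge0$ in $\Omega$ and $\tau\le2\tau_0$, then**

$$[v-\delta Av]\le(1+Ch^{1/2}\delta)\,[v].\tag{13}$$

**Step 2. Notation.** Let $Z$ be the set of vectors $\pm e_k$ and $\pm e_k\pm e_l$ with $k<l$. Put $\Delta_zw(x)=(w(x+hz)-w(x))/h$. For $\varepsilon\in\{\pm1\}^d$ put $D^\varepsilon=(D_k^{\varepsilon_k})_k$, denote by $\operatorname{av}$ the average over $\varepsilon$, and let $|\nabla w|^2=\operatorname{av}|D^\varepsilon w|^2$. The principal part of (8) is

$$P=-h^{-1}\sum_{z\in Z}a_z\Delta_z=-\operatorname{av}\sum_{k,l}a_{kl}D_k^{-\varepsilon_k}D_l^{\varepsilon_l},\tag{14}$$

where $a_{\pm e_k}=a_{kk}$ and $a_{\varepsilon_ke_k+\varepsilon_le_l}=\varepsilon_k\varepsilon_la_{kl}/2$.

Call a coefficient *regular* if it is bounded and Lipschitz uniformly in $h$. From $\Delta_z(\gamma w)=(\gamma+h\Delta_z\gamma)\Delta_zw+w\Delta_z\gamma$ we obtain

$$\gamma^{-1}L_h(\gamma w)=Ew+\tilde cw,\qquad E=P+\sum_{z}\beta_z\Delta_z,$$

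with regular $\beta_z$. The function $\tilde c=L_h\gamma/\gamma=L\gamma/\gamma+O(h)$ is bounded, and $\tilde c\ge-Ch$ on $\Omega_h$.

Fix $i$, and identify $G$ with the plane $x_1=ih$. For a grid function $u$, write $u_{(j)}(x)=u(x+jhe_1)$ for $x\in G$ and $j=-1,0,1$. Let $[v]\le1$, $w=v/\gamma$ and $m=\kappa*w^2$, the convolution acting in each plane. Then

$$\|m_{(j)}\|_{r'}\le1\qquad(j=-1,0,1).$$

Let $w^+=(v-\delta Av)_i/\gamma$, extended by zero to $G$, and $m^+=\kappa*(w^+)^2$. We may assume $w^+\ne0$. Set

$$\omega=\big(m^+/\|m^+\|_{r'}\big)^{1/s},\qquad\psi=\kappa*\omega,\qquad g=\log\omega .$$

Since $\kappa$ is even,

$$\sum\omega^r=1,\qquad[(v-\delta Av)_i]_i^2=\sum\omega m^+=\sum\psi\,(w^+)^2.\tag{15}$$

Between adjacent nodes of $G$, $\log\kappa$ changes by at most $h/\ell$. The same is true of $\log m^+$ and $\log\psi$. Thus $g$ and $\log\psi$ change by at most $\eta$.

Regard $\omega$ and $g$ as grid functions independent of $x_1$, and put

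$$\Gamma=\max_{z\in Z}|\Delta_zg|\le\frac{2\eta}h,\qquad W=\sum\psi|\nabla w|^2,\qquad J=\sum\omega^r|\nabla g|^2 .$$

For $z=\varepsilon_ke_k+\varepsilon_le_l$ with $k<l$, and any grid function $u$,

$$\Delta_zu(x-\varepsilon_lhe_l)=\varepsilon_kD_k^{\varepsilon_k}u(x)+\varepsilon_lD_l^{-\varepsilon_l}u(x).\tag{16}$$

As $l\ge2$, this shift stays in $G$. Consequently

$$\sum\psi(\Delta_zw)^2\le C_0W\quad(z\in Z),\qquad\sum\omega^r\Gamma^2\le C_0J.\tag{17}$$

**Step 3. Weighted energy.** We show that

$$\sum\psi(w^+)^2\le(1+Ch\delta)\sum\psi w^2-\delta\sum\psi E(w^2)-\delta\underline aW.\tag{18}$$

On $G$ we have $|w^+|\le|w-\delta Ew-\delta\tilde cw|$, and $w$ vanishes outside $\Omega_h$. Therefore

$$(w^+)^2\le(1+Ch\delta)w^2-2\delta wEw+2\delta^2(Ew)^2 .$$

The identity $\Delta_z(w^2)=2w\Delta_zw+h(\Delta_zw)^2$ gives

$$2wEw=E(w^2)+\sum_z(a_z-h\beta_z)(\Delta_zw)^2 .$$

Multiply the last sum by $\psi$ and sum over $G$. The terms containing $\beta_z$ contribute $O(h)W$.

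In the terms with $z=\varepsilon_ke_k+\varepsilon_le_l$, shift the summation variable as in (16). The weight $\psi a_{kl}$ changes by $O(\eta)\psi$, which costs $O(\eta)W$. For each pair $k<l$,

$$\sum_{\varepsilon_k,\varepsilon_l}\frac{\varepsilon_k\varepsilon_l}2\big(\varepsilon_kD_k^{\varepsilon_k}w+\varepsilon_lD_l^{-\varepsilon_l}w\big)^2=4D_k^0w\,D_l^0w .$$

Adding the terms $z=\pm e_k$, we find

$$\sum\psi\sum_z(a_z-h\beta_z)(\Delta_zw)^2=2\sum\psi\operatorname{av}(aD^\varepsilon w\cdot D^\varepsilon w)+O(\eta)W\ge(2\underline a-C\eta)W .$$

Finally, (17) gives $2\delta^2\sum\psi(Ew)^2\le C_0\tau\delta W$. Choosing $\tau_0$ so that $C_0\tau\le\underline a/2$ yields (18).

**Step 4. Commutation with the average.** We show that

$$\Big|\sum\psi E(w^2)-\sum\omega Em\Big|\le\underline aW+C\ell^2(1+J).\tag{19}$$

Since $a_{11}=1$, the term $-D_1^+D_1^-$ of $E$ commutes with the convolution and contributes nothing.

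In every other term of the last expression in (14), we may take the outer difference in a direction $l\ge2$. For a coefficient $\beta$,

$$\beta D_l^\pm U=D_l^\pm(\hat\beta U)-(D_l^\pm\hat\beta)U,\qquad\hat\beta(x)=\beta(x\mp he_l).$$

As $a$ is $C^2$, the operator $E+D_1^+D_1^-$ is therefore a sum of boundedly many operators $\beta\Delta_z$ and $D_l^\pm\circ\beta\Delta_z$, with $\beta$ regular and $l\ge2$. After summation by parts, each contributes to the difference in (19) a term

$$T=\sum_{x,y\in G}\omega'(y)\,\kappa(y-x)\,\big(\beta(x)-\beta(y)\big)\,\Delta_z(w^2)(x),$$

where $\omega'=\omega$ or $\omega'=-D_l^\mp\omega$. In both cases $|\omega'|\le C\omega(1+\Gamma)$.

We have $|\beta(x)-\beta(y)|\le C|x-y|$ and $|\Delta_z(w^2)|\le|\Delta_zw|\,(|w|+|w(\cdot+hz)|)$. Put $\kappa_2(x)=|x|^2\kappa(x)$. For any $t>0$, Young's inequality gives

$$|T|\le t\sum\psi(\Delta_zw)^2+\frac Ct\sum\omega(1+\Gamma^2)\ \kappa_2*\big(w^2+w(\cdot+hz)^2\big).$$

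By (17), a small fixed $t$ makes the first terms add up to at most $\underline aW$.

For the second terms, let $\chi=(\ell^2+|x|^2)\kappa$. We have $\chi(x-y)\ge\chi(x)/C$ for $|y|\le\ell$, and $\sum_{|y|\le\ell}\kappa(y)\ge1/C$. Hence $\kappa_2\le\chi\le C\chi*\kappa$. Since $\sum\chi\le C\ell^2$,

$$\|\kappa_2*w_{(j)}^2\|_{r'}\le C\|\chi*m_{(j)}\|_{r'}\le C\ell^2 .$$

This also covers $w(\cdot+hz)$, which is a translate in $G$ of $w_{(z_1)}$. Furthermore,

$$\|\omega\Gamma^2\|_r^r\le(2/h)^{2s}\sum\omega^r\Gamma^2\le CJ,$$

so $\|\omega(1+\Gamma^2)\|_r\le C(1+J)$. Hölder's inequality proves (19).

**Step 5. An approximate maximum principle for the averages.** We show that

$$\sum\omega\,(m-\delta Em)\le1+s\delta\Big(C-\frac{\underline a}2J\Big).\tag{20}$$

Put $\sigma=(0,a_{12},\dots,a_{1d})$. If $\xi_1=0$, applying (7) to $\xi-(\sigma\cdot\xi)e_1$ gives

$$a\xi\cdot\xi-(\sigma\cdot\xi)^2\ge\underline a|\xi|^2.\tag{21}$$

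For regular $\beta$ and $z_1=0$, the bound $h\Gamma\le2\eta$ gives

$$\Delta_z(\beta\omega)=\omega\big(\beta\Delta_zg+O(1+\eta\Gamma)\big),\qquad\Delta_z(\omega^s)=s\omega^s\big(\Delta_zg+O(\eta\Gamma)\big).\tag{22}$$

For any grid function $u$ with $u_{(j)}\in\ell^{r'}$, summation by parts in $G$ gives

$$\sum\omega(u-\delta Eu)=\sum_{j=-1}^1\sum\omega_j\,u_{(j)},\tag{23}$$

where

$$\omega_{\pm1}=\tau\omega\mp\tau h\sum_{l\ge2}D_l^0(a_{1l}\omega)+O(\tau h)\omega,$$

$$\omega_0=(1-2\tau)\omega+\tau h\sum_{z_1=0}\Delta_{-z}(a_z\omega)+O(\tau h)\omega .$$

The $O(\tau h)$ terms come from the $\beta_z$. Write $\omega_j=t_j\omega(1+\theta_j)$, with $t_{\pm1}=\tau$ and $t_0=1-2\tau\ge1/2$. By (22),

$$\theta_{\pm1}=\mp h\,\sigma\cdot D^0g+O(h+h\eta\Gamma),\qquad|\theta_0|\le\tau h(C_0\Gamma+C).\tag{24}$$

In particular $\theta_j=O(\eta)$, so the $\omega_j$ are positive. Young's inequality and Taylor's formula give

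$$\omega(1+\theta_j)m_{(j)}\le\frac{m_{(j)}^{r'}}{r'}+\frac{\omega^r(1+\theta_j)^r}r\le\frac{m_{(j)}^{r'}}{r'}+\omega^r\Big(\frac1r+\theta_j+\frac s2(1+C\eta)\theta_j^2\Big).$$

Multiply by $t_j$ and sum. The left side of (20) is at most $1+I_1+I_2$, where

$$I_1=\sum\omega^r\sum_jt_j\theta_j,\qquad I_2=\frac s2(1+C\eta)\sum\omega^r\sum_jt_j\theta_j^2 .$$

Taking $u=\omega^s$ in (23) shows that $I_1=-\delta\sum\omega E(\omega^s)$. Since $\omega^s$ does not depend on $x_1$, (14) yields

$$\sum\omega P(\omega^s)=\operatorname{av}\sum_{k,l\ge2}\ \sum D_k^{\varepsilon_k}(a_{kl}\omega)\,D_l^{\varepsilon_l}(\omega^s).$$

Using (22), here and for the first order terms of $E$, we get

$$I_1\le s\delta\sum\omega^r\big(-\operatorname{av}(aD^\varepsilon g\cdot D^\varepsilon g)+C\Gamma+C\eta\Gamma^2\big).$$

By (24) and the inequality $(\sigma\cdot D^0g)^2\le\operatorname{av}(\sigma\cdot D^\varepsilon g)^2$,

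$$I_2\le s\delta\sum\omega^r\big(\operatorname{av}(\sigma\cdot D^\varepsilon g)^2+(C_0\tau+C\eta)\Gamma^2+C\Gamma+C\big).$$

Now (21), (17) and $\sum\omega^r=1$ give

$$I_1+I_2\le s\delta\big(-(\underline a-C_0\tau-C\eta)J+C\sqrt J+C\big).$$

Decreasing $\tau_0$ so that $C_0\tau\le\underline a/4$ proves (20). Both restrictions on $\tau_0$ involve only $d,\underline a,\overline a$.

**Step 6. Proof of (13).** We have $\sum\psi w^2=\sum\omega m\le1$ by Hölder's inequality. Combining (15), (18), (19) and (20), the terms in $W$ cancel and

$$[(v-\delta Av)_i]_i^2\le1+C\delta(h+s+\ell^2)+\delta J\Big(C\ell^2-\frac{\underline as}2\Big).$$

Since $\ell^2/s=h^{1/6}\to0$, the last term is nonpositive for small $h$. This proves (13).

**Step 7. Proof of (i).** Choose $\mu<\mu'<\lambda_1$. Let $O_n\supset\overline\Omega$ be smooth bounded domains decreasing to $\overline\Omega$. Their principal eigenvalues increase to a limit $\lambda\le\lambda_1$.

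Their positive eigenfunctions, normalized in $L^2$ and extended by zero, are bounded in $H^1$ by Gårding's inequality. A subsequence converges, weakly in $H^1$ and strongly in $L^2$, to a nonnegative function of norm one which vanishes outside $\overline\Omega$. As $\Omega$ is Lipschitz, the limit belongs to $H^1_0(\Omega)$. It is an eigenfunction for $\lambda$, so $\lambda=\lambda_1$.

Fix $n$ such that the principal eigenvalue of $O_n$ exceeds $\mu'$. Its eigenfunction is $C^3$ in $O_n$ by interior regularity. Modifying it away from $\overline\Omega$ gives a function $\gamma$ as in Step 1, with $(L-\mu')\gamma\ge0$ in $\Omega$.

Apply (13) to $L-\mu'$ with the step $\delta'=\delta/(1-\mu'\delta)\le2\tau_0h^2$. Since $I-\delta A=(1-\mu'\delta)\big(I-\delta'(A-\mu')\big)$, we obtain, for small $h$,

$$[v-\delta Av]\le(1-\mu'\delta+Ch^{1/2}\delta)[v]\le(1-\mu\delta)[v].$$

Proposition 1 and (12) give (i).

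**Step 8. Proof of (ii).** This is a standard compactness argument. Identify complex grid functions with piecewise constant functions in $L^2(\mathbb R^d)$. Summation by parts in (14), now over the whole grid, gives for small $h$

$$\operatorname{Re}(Au,u)_{L^2}\ge\tfrac12\underline a\,\|\nabla u\|_{L^2}^2-C\|u\|_{L^2}^2 .$$

Suppose that $h\to0$, $\zeta_h\to\zeta$, $u_h$ is bounded in $L^2$, and $(A-\zeta_h)u_h\to f$ in $L^2$. Then the discrete gradients are bounded. By the Kolmogorov–Riesz theorem, a subsequence of $u_h$ converges in $L^2$ to some $u\in H^1(\mathbb R^d)$ supported in $\overline\Omega$. Hence $u\in H^1_0(\Omega)$, and testing with $C_c^\infty(\Omega)$ shows that $(L-\zeta)u=f$.

The spectrum of $L$ is discrete. Take a closed disc centred at $\lambda_1$, of radius less than $\mu-\lambda_1$, whose boundary contains no eigenvalue of $L$. Suppose that $A$ has no eigenvalue in this disc along a sequence $h\to0$.

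The resolvents $(A-\zeta)^{-1}$ are then uniformly bounded on the boundary. Otherwise the compactness property, with $\|u_h\|_{L^2}=1$ and $f=0$, would produce an eigenvalue of $L$ there. By the maximum modulus principle, they are also uniformly bounded at $\zeta=\lambda_1$.

The compactness property now solves $(L-\lambda_1)u=f$ for every $f\in C_c^\infty(\Omega)$. This contradicts the Fredholm alternative. So, for small $h$, $A$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta<\mu$, and $|1-\delta\zeta|>1-\mu\delta$. If $\lambda_1<0$, take $\mu=0$. ∎

**Remark:** The order $h^2$ of the step is optimal. For small $h$ the diagonal entries of $A$ exceed $2h^{-2}$, and so does the mean of its eigenvalues. Thus $I-\delta A$ has spectral radius greater than 1 when $\delta\ge h^2$.

**Remark:** A processor may own several slices and update them in any order, as in the implementation of [16]. This is a particular case of (1), (2).

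## 3. Test problems

When $a$ is constant and $b=0$, $c=0$, the blocks $h^2A_{ii}$ and $h^2A_{i,i\pm1}$ are sections of convolution operators. Their symbols are $2+X(\xi)$ and $-(1\pm\mathrm iY(\xi))$, where

$$X=4\sum_{k\ge2}a_{kk}\sin^4\frac{\xi_k}2+\sum_{k,l\ge2}a_{kl}\sin\xi_k\sin\xi_l,\qquad Y=\sum_{l\ge2}a_{1l}\sin\xi_l .$$

### 3.1. Operators with mixed derivatives

In [16], convergence is obtained either from (5) for the slices or from a decomposition into single nodes. Neither route is available in the presence of a mixed derivative across the slices.

**Proposition 3.** *In the setting of Section 2.3, suppose that $a_{1l}(x_0)\ne0$ for some $l\ge2$ and $x_0\in\Omega$. For all sufficiently small $h$:*

*(a) the decomposition into slices does not satisfy (5);*

*(b) for every $\delta>0$, the entrywise absolute value $|I-\delta A|$ has spectral radius greater than 1. In particular, $A$ is not an H-matrix.*

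**Proof:** Take a cube $Q$ of $n^d$ nodes at distance $O(h)$ from $x_0$, with $n$ large and fixed, and put $\vartheta=\pi/(n+1)$. As $h\to0$, the principal submatrix $h^2A_Q$ tends to the matrix $A^0$ of the principal part frozen at $x_0$, with unit mesh size.

(a) As $n\to\infty$, the least eigenvalue of the diagonal blocks of $A^0$ tends to $\min(2+X)=2$. The norms of the adjacent blocks tend to $\max(1+Y^2)^{1/2}>1$.

If (5) holds, then (6) provides $t>0$ such that, for large $n$ and then small $h$, a principal submatrix of $h^2N$ of order $n$ is entrywise at most

$$\operatorname{tridiag}(-1-2t,\ 2+2t,\ -1-2t).$$

This matrix has a positive eigenvector with eigenvalue $2+2t-2(1+2t)\cos\vartheta$, which is negative for large $n$. Hence $N$ is not an M-matrix.

(b) The diagonal of $A^0$ is $2\operatorname{tr}a(x_0)$. The positive vector $y=\big(\prod_k\sin(j_k\vartheta)\big)_{1\le j_k\le n}$ is an eigenvector of the absolute value of its off-diagonal part. The eigenvalue is

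$$2\operatorname{tr}a(x_0)\cos\vartheta+2\sum_{k<l}|a_{kl}(x_0)|\cos^2\vartheta,$$

which exceeds $2\operatorname{tr}a(x_0)$ for large $n$. Since $|1-\delta A_{xx}|\ge1-\delta A_{xx}$, it follows that $|I-\delta A_Q|\,y>y$ for small $h$ and every $\delta>0$. ∎

Chazan and Miranker [6] proved that a linear iteration with matrix $T$ converges for all node-by-node asynchronous schedules only if $|T|$ has spectral radius less than 1. So, for these operators with $\lambda_1>0$, $K=V$, $h$ small and $\delta\le\tau_0h^2$, some schedule by nodes fails to converge, while every schedule by slices converges.

**Remark:** A monotone scheme on the same grid cannot always be substituted without widening the communications. For $d=2$, an operator $-h^{-1}\sum a_z\Delta_z$ which is exact on quadratics satisfies $2a=\sum a_zzz^T$. If $a_z\ge0$ and only adjacent slices are coupled, then $z_2^2\ge|z_1z_2|$ forces $a_{22}\ge|a_{12}|$. This excludes $a_{12}=1/2$, $a_{22}=1/3$, which Proposition 2 covers.

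### 3.2. Constant coefficients

For constant coefficients on a cube, the step is explicit, and the restrictions on the mesh size and on the form of the $K_i$ disappear.

**Proposition 4.** *Let $\Omega=\,]0,1[^d$ and $h=1/(n+1)$. Let $a$ be constant and satisfy (7), and let $b=0$, $c=0$. Let the $K_i\subset V_i$ be arbitrary nonempty closed convex sets. If*

$$0<\tau=\frac\delta{h^2}\le\frac{\underline a}{2\underline a+2(d-1)\overline a^{\,2}},$$

*then the conclusion of Proposition 1 holds with $[v_i]_i=|v_i|_i/\sqrt{\sin(\pi ih)}$ and $q^2=1-2\tau(1-\cos\pi h)$.*

**Proof:** Put $R=4\sum_{k\ge2}\sin^2(\xi_k/2)\le4(d-1)$. The identity $4\sin^2(t/2)=4\sin^4(t/2)+\sin^2t$, together with (7) and (21), gives $X\le\overline aR$ and $X-Y^2\ge\underline aR$.

The blocks of $I-\delta A$ have symbols $T_0=1-2\tau-\tau X$ and $T_{\pm1}=\tau(1\pm\mathrm iY)$. With $t_0=1-2\tau>0$ and $t_{\pm1}=\tau$, the bound on $\tau$ gives

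$$\sum_j\frac{|T_j|^2}{t_j}=1-2\tau(X-Y^2)+\frac{\tau^2X^2}{1-2\tau}\le1 .$$

Extend each slice by zero, and put $v_0=v_{n+1}=0$. The Cauchy–Schwarz inequality and Plancherel's identity yield

$$|(v-\delta Av)_i|_i^2\le\sum_jt_j|v_{i+j}|_{i+j}^2\le(1-2\tau+2\tau\cos\pi h)\sin(\pi ih)\,[v]^2 .$$

The projections are nonexpansive in these norms, so Proposition 1 applies. ∎

For the three-dimensional Laplacian this gives the classical Jacobi range $\delta\le h^2/6$, whereas the formula for $\delta_0$ in [16], with the matrix $N$ used there, is of order $h^7$. When some $a_{1l}$ with $l\ge2$ is nonzero, the criterion of [16] gives no admissible step on fine grids.
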